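\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}}

\title{Randomised Gaussian Process Upper Confidence Bound\\ with Optimal Bayesian Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal order of the Bayesian regret in noisy Bayesian optimisation for the squared exponential kernel and for every Mat\'ern kernel, in every dimension. The order is $\sqrt T$, with no logarithmic factor. It is attained by Gaussian process upper confidence bound (GP-UCB) when the trade-off parameter is drawn from one fixed gamma distribution, of any shape and any scale greater than one. The best previous bounds were $O(\sqrt T\log\log T)$ for the squared exponential kernel and $O(\sqrt{T\log T}\log\log T)$ for Mat\'ern smoothness $\nu>2$. For $\nu\le2$ we improve the exponent of $T$. We also prove the matching lower bound for all algorithms.
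\end{abstract}

\section{Introduction}
When each evaluation of a function is a costly experiment, we want to know how much must be lost while searching for its maximum, and which search rule loses no more than that. \emph{Bayesian optimisation} makes the question precise. The function is drawn from a Gaussian process, and a rule is judged by its \emph{Bayesian regret} $BR_T$, the expected total shortfall of its first $T$ queries.

GP-UCB \cite{srinivas} weighs exploration against exploitation with a parameter $\beta_t$. Berk et al.\ \cite{berk} proposed drawing $\beta_t$ from a gamma distribution whose shape grows like $\log t$, and called the method RGP-UCB. Their main theorem bounds $BR_T$ through the sum of the posterior variances at the queries. As corrected in \cite{takeno23}, this gives $O(\sqrt{T\gamma_T\log T})$, where $\gamma_T$ is the maximum information gain. Later work has removed most of the factor $\sqrt{\gamma_T\log T}$ for smooth kernels, but not all of it, and has not reached the rough ones.

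We show that the whole factor can be removed, and that the distribution of $\beta_t$ need not change with $t$. The analysis never asks the upper confidence bound to cover the function. Instead, it bounds the amount by which the maximum is underestimated in terms of the exploration that the random rule is about to perform.

This paper contributes the following:
\begin{itemize}
\item A proof that the near-optimal set of a Mat\'ern process meets a bounded number of cubes at its natural scale, in every moment and for every $\nu>0$ (Theorem \ref{thm:cubes}).
\item The bound $BR_T\le C\sqrt T$ for RGP-UCB with a fixed distribution, for the squared exponential kernel and all Mat\'ern kernels (Theorem \ref{thm:main}).
\item The bound $BR_T\ge c\sqrt T$ for every algorithm and the same kernels (Theorem \ref{thm:lower}). Here the new case is $\nu\le2$.
\end{itemize}

\section{Background}
We first fix the model and the standard tools, and then review the known regret bounds.

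\subsection{Bayesian Optimisation}
Let $\X=[0,1]^d$. In round $t$ an algorithm chooses $x_t\in\X$ using the data $D_{t-1}=\{x_i,y_i\}_{i<t}$ and its own independent randomness. It observes $y_t$, which is $f(x_t)$ plus independent $\mathcal N(0,\lambda)$ noise with known $\lambda>0$. Let $x^*$ be a maximiser of $f$ on $\X$, and put
\[
f^*=f(x^*),\qquad \Delta(x)=f^*-f(x),\qquad BR_T=\sum_{t=1}^T\E\,\Delta(x_t).
\]
All maximisers are selected measurably. The letters $C,c$ denote positive constants that may change between occurrences. They may depend on $d$, $\lambda$, the kernel and the parameters $\kappa,\theta$ below, but never on $T$, $t$ or the data. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

\subsection{Gaussian Process}
The function $f$ is a continuous centred stationary Gaussian process on $\mathbb R^d$ with known kernel $k$ and $k(x,x)=1$. Throughout, $k$ is one of the following:
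\begin{itemize}
\item the \emph{squared exponential} (SE) kernel $\exp(-|x-x'|^2/2l^2)$;
\item a \emph{Mat\'ern} kernel, whose spectral density $\hat k(\omega)$ is proportional to $(2\nu/l^2+|\omega|^2)^{-\nu-d/2}$, with any $\nu>0$.
\end{itemize}
Given $D_t$, the process is Gaussian with mean $\mu_t$ and standard deviation $\sigma_t\le1$. The posterior is the same as if the queries had been fixed in advance, and its covariance depends only on the queries. Let $\Hk$ be the reproducing kernel Hilbert space of $k$. We use four standard facts \cite{bogachev,adler,vershynin}.

\begin{description}
\item[Cameron--Martin.] If $\xi$ is centred and jointly Gaussian with $f$, and $\phi(x)=\E[\xi f(x)]$, then for measurable $F\ge0$,
\begin{equation}\label{eq:cm}
\E[F(f)e^{\xi}]=e^{\|\xi\|_2^2/2}\,\E F(f+\phi).
\end{equation}
Every $\phi\in\Hk$ arises from some $\xi$ with $\|\xi\|_2=\|\phi\|_\Hk$. Every ball in $C(\X)$ centred at an element of $\Hk$ has positive probability. For the SE kernel and for $\nu>2$, the paths are $C^2$, $\E\|f\|_{C^2(\X)}<\infty$, and the same holds for balls in $C^2(\X)$.

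\item[Borell--TIS.] A bounded separable centred Gaussian process $X$ with variances at most $\epsilon^2$ satisfies $\Prob(\sup X>\E\sup X+z\epsilon)\le e^{-z^2/2}$ for $z\ge0$.

\item[Chaining.] Let $X$ be a continuous random field on a ball in $\mathbb R^d$, and let $0<s\le1$. If all the variables $|X(w)|$ and $|X(w)-X(w')|/|w-w'|^s$ have tails at most $Ce^{-z^2/C}$, then $\sup|X|$ has tail at most $C'e^{-z^2/C'}$. Here $C'$ depends only on $C,s,d$ and the radius.

\item[Mat\'ern norms.] For a Mat\'ern kernel, $\Hk$ is the Sobolev space of order $\nu+d/2$. Hence for fixed $\chi\in C_c^\infty(\mathbb R^d)$,
\begin{equation}\label{eq:bump}
\|\chi((\cdot-x)/h)\|_\Hk\le C_\chi h^{-\nu}\qquad(0<h\le1).
\end{equation}
\end{description}

\subsection{Acquisition Functions}
\subsubsection{GP-UCB}
GP-UCB queries a maximiser of $\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$. With $\beta_t$ of order $\log t$, the analysis of \cite{srinivas} gives regret $O(\sqrt{T\gamma_T\log T})$. This is $O(\sqrt{T\log^{d+2}T})$ for the SE kernel. For Mat\'ern kernels, bounds of this type give $T^{(\nu+d)/(2\nu+d)}$ up to logarithms \cite{vakili}.

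Sharper bounds use the fact that good queries cluster near $x^*$. For smooth kernels and $d=1$, Scarlett \cite{scarlett} proved a lower bound $\Omega(\sqrt T)$, and an upper bound $O(\sqrt{T\log T})$ for an elimination method on an event of high prior probability. Iwazaki \cite{iwazaki} and Takeno and Iwazaki \cite{takeno26} obtained $\sqrt T$ up to logarithms for GP-UCB in all dimensions, with high probability, for the SE kernel and for $\nu>2$. These upper bounds do not control $BR_T$.

\subsubsection{Randomised Variants}
Takeno et al.\ \cite{takeno23,takeno25} use a shifted exponential $\beta_t$. Its law can be held fixed on a finite domain, but on a continuous domain their shift grows like $\log t$. They also show that a constant deterministic $\beta_t$ can incur linear regret.

The closest work to ours is by Zheng \cite{zheng}, who draws the parameter from a law computed from the posterior, and bounds the expected number of cubes of side $\sqrt\epsilon$ that contain an $\epsilon$-optimal point. This gives $BR_T=O(\sqrt T\log\log T)$ for the SE kernel and $BR_T=O(\sqrt{T\log T}\log\log T)$ for $\nu>2$. That paper also gives the lower bound $\Omega(\sqrt T)$ for the SE kernel in all dimensions.

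For $\nu\le2$, which includes the common choices $1/2$ and $3/2$, we know of no earlier bound with exponent $1/2$. The nearest result concerns one-dimensional Brownian motion, where the optimal regret lies between $\sqrt{T/\log T}$ and $\sqrt T\log T$ in order \cite{wang}.

\section{Proposed Method}
We now state the algorithm and prove the upper bound.

\subsection{RGP-UCB with a Fixed Distribution}
Algorithm \ref{alg} is the method of \cite{berk} with its growing shape $\kappa_t$ replaced by a constant. It does not use the horizon, and the law of $\beta_t$ does not depend on the kernel, the dimension or the data.

\begin{algorithm}[ht]
\caption{RGP-UCB with a fixed distribution}\label{alg}
\textbf{Input}: shape $\kappa>0$, scale $\theta>1$, kernel $k$, noise variance $\lambda$
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Draw $\beta_t\sim\Gamma(\kappa,\theta)$ independently of $f$ and the past.
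\STATE Choose $x_t\in\arg\max_{x\in\X}\ \mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x)$.
\STATE Observe $y_t$ and update the posterior.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
Fix $T$ and put $\delta=T^{-1/2}$. Let $\F_t$ be generated by the data and the algorithm's randomness up to round $t$. Write $\E_t,\Prob_t$ for conditioning on $\F_{t-1}$, and set
\[
v_t=\sigma_{t-1}(x_t),\qquad m_t=\max_\X\mu_{t-1},\qquad Y_t=\Big(\max_\X\,(f+\sigma_{t-1})-m_t\Big)_+ .
\]
The term $\sigma_{t-1}$ in $Y_t$ will later control the posterior variance on the near-optimal set.

\begin{lem}\label{lem:dec}
The Bayesian regret of Algorithm \ref{alg} satisfies
\[
BR_T\le\underbrace{\sum_{t=1}^T\E\big[\sqrt{\beta_t}\,v_t\big]}_{R_1}+\underbrace{\sum_{t=1}^T\E Y_t}_{R_2}.
\]
\end{lem}
\begin{proof}
We have $\E f(x_t)=\E\mu_{t-1}(x_t)$ and $f^*-m_t\le Y_t$. The choice of $x_t$ gives
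\begin{equation}\label{eq:ucb}
m_t-\mu_{t-1}(x_t)\le\sqrt{\beta_t}\,v_t .
\end{equation}
Adding these proves the claim.
\end{proof}

To bound the two terms we fix some exponents. Put $d_*=d/\nu$ for a Mat\'ern kernel and $d_*=1$ for the SE kernel. Since $\theta>1$, we can choose $p\in(1,2)$, then $\zeta$, then $\rho>1$, then $\eta>0$ so that
\begin{equation}\label{eq:par}
\frac2{p\theta}<\zeta<1,\qquad 1+\eta<\min\Big\{p,\frac1{\zeta\rho^3}\Big\},\qquad \eta(1+2d_*)<2-p .
\end{equation}
Fix an integer $r\ge\max\{2/\eta,\ p/(p-1-\eta)\}$, and note that $r\ge2$. For the SE kernel we now \emph{define} $\nu=2(dr+1)$. For both families, then, $d/\nu\le d_*$ and
\begin{equation}\label{eq:spec}
\hat k(\omega)\le C(1+|\omega|)^{-2\nu-d}.
\end{equation}

A \emph{cube} will mean a closed dyadic subcube of $\X$. It is \emph{$a$-good} if it contains a point with $\Delta\le a$. For $\epsilon>0$, let $h(\epsilon)$ be the largest $h\in\{1,\frac12,\frac14,\dots\}$ with $h^\nu\le\epsilon$. Let $N(\epsilon,a)$ be the number of $a$-good cubes of side $h(\epsilon)$.

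Both $R_1$ and $R_2$ will be controlled by this count. First-moment bounds of this kind are known for Brownian motion \cite{grill} and for smooth kernels \cite{zheng}. Moving a barrier by a Cameron--Martin shift is a familiar device in the study of persistence probabilities \cite{molchan,aurzada}. Here we shift in both directions, which yields a contraction between scales.

\begin{theorem}\label{thm:cubes}
For all $a\ge\epsilon>0$ we have $\|N(\epsilon,a)\|_r\le C(a/\epsilon)^{d/\nu}$. For a Mat\'ern kernel this holds for every integer $r\ge1$, with $C$ depending on $r$.
\end{theorem}
\begin{proof}
Let $N_j=N(2^{-j\nu},2^{-j\nu})$ and $u_j=\E N_j^r$. It suffices to bound $u_j$ uniformly in $j\ge0$. Indeed, $N(\epsilon,a)=1$ if $\epsilon\ge1$. Otherwise take the largest $j$ with $2^{-j\nu}\ge\min(a,1)$. Then
\[
N(\epsilon,a)\le(2^{-j}/h(\epsilon))^dN_j\le C(a/\epsilon)^{d/\nu}N_j .
\]
From now on, $h=2^{-j}$ and $a=h^\nu$.

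\emph{Mat\'ern kernels.} For a measurable set $A\subset C(\X)$ and $\phi\in\Hk$, apply \eqref{eq:cm} with $\xi$ and with $-\xi$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:three}
\Prob(f\in A)^2\le e^{\|\phi\|_\Hk^2}\,\Prob(f\in A+\phi)\,\Prob(f\in A-\phi).
\end{equation}
Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. For a cube $Q$ of side $h$ and centre $x_Q$, put $\phi_Q=2a\chi((\cdot-x_Q)/h)$. By \eqref{eq:bump}, $\|\phi_Q\|_\Hk\le C$. Each point lies in the support of at most $2^d$ of these functions.

Take cubes $Q_1,\dots,Q_r$ of side $h$, and let $A$ be the set of functions for which they are all $a$-good. Since $0\le\phi_{Q_1}\le2a$, they are all $3a$-good for each function in $A\pm\phi_{Q_1}$. Moreover, if $g\in A$, then $g+\phi_{Q_1}$ reaches at least $\max g+a$ on $Q_1$. All its maximisers therefore lie in the support of $\phi_{Q_1}$.

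Take square roots in \eqref{eq:three}, sum over all $r$-tuples, and apply Cauchy--Schwarz to the sum. With $N'=N(a,3a)$, this gives
\[
u_j^2\le C\,2^d\,\E[(N')^{r-1}]\ \E[(N')^r].
\]
Fix an integer $i$ with $2^{i\nu}\ge3$. For $j\ge i$ we have $N'\le2^{id}N_{j-i}$, so Jensen's inequality gives
\[
u_j^2\le C\,u_{j-i}^{\,2-1/r}.
\]
For $j<i$ we have $u_j\le2^{idr}$. By induction, $u_j\le\max\{C^r,2^{idr}\}$ for all $j$.

\emph{The SE kernel.} Here a bound on the diameter of the near-optimal set is enough; see \cite{zheng} for stronger first-moment estimates and for a related diameter bound due to Ota. Let $x$ be a point with $\Delta(x)\le a$ that is furthest from $x^*$, and let $L=|x-x^*|$. For an independent copy $\tilde f$ of $f$,
\[
\max_\X(f+\sqrt a\tilde f)\ge f^*-a+\sqrt a\max\{\tilde f(x),\tilde f(x^*)\}.
\]
The left side has mean $\sqrt{1+a}\,\E f^*$. Given $f$, the last maximum has mean $\sqrt{(1-k(x,x^*))/\pi}\ge cL$. Hence $\E L\le C\sqrt a$. We have $N_j\le3^d$ if $L<h$, and $N_j\le h^{-d}$ always. Markov's inequality gives $u_j\le3^{dr}+Ch^{\nu/2-1-dr}\le C$.
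\end{proof}

We next describe the posterior inside one cube. Put $g_0=f$. For $j\ge1$, let $g_j$ be the part of the spectral representation of $f$ with $|\omega|>2^j$. Put $f_j=g_j-g_{j+1}$ for $j\ge0$. The fields $f_j$ and $f-g_j$ are smooth, and $f-g_j$ is independent of $(g_j,f_j)$. With $h=2^{-j}$ and a fixed integer $n$, consider the following fields of the variable $w$:
\begin{equation}\label{eq:fields}
h^{-\nu}g_j(hw),\qquad h^{n-\nu}(\nabla^nf_j)(hw),\qquad h^{n-\nu}(\nabla^n(f-g_j))(hw),
\end{equation}
where $n>\nu$ in the third. Integrating \eqref{eq:spec} over the relevant frequencies shows that their components have variance at most $C$, uniformly in $j$. Using also $1-\cos z\le2|z|^{\min(\nu,2)}$, their mean square increments are at most $C|w-w'|^{\min(\nu,2)}$. Thus chaining applies to them on any ball of bounded radius.

Let $\bar d$ be the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$.

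\begin{lem}\label{lem:local}
Fix $D_{t-1}$ and a cube $Q$ of side $h$. On $Q$, the posterior law of $f-\mu_{t-1}$ is the law of $P+U$, where $(P,U)$ is centred Gaussian, $P$ is a polynomial of degree at most $\lfloor\nu\rfloor$, and $\E\sup_QU^2\le Ch^{2\nu}$. If $h^\nu\le\epsilon$ and $\sigma_{t-1}\le\epsilon$ on a non-empty set $A\subset Q$, then
\begin{equation}\label{eq:tail}
\E_t\Big(\sup_A(f-\mu_{t-1})-z\epsilon\Big)_+\le C\epsilon\,e^{-(z-C)_+^2/2}\qquad(z\ge-1).
\end{equation}
\end{lem}
\begin{proof}
Under the prior, let $P_0$ be the Taylor polynomial of $f-g_j$ of degree $\lfloor\nu\rfloor$ at the centre of $Q$, where $h=2^{-j}$. Let $U_0=f-P_0$. Chaining for the first and third fields in \eqref{eq:fields}, with $n=\lfloor\nu\rfloor+1$, gives $\E\sup_QU_0^2\le Ch^{2\nu}$.

Treat the queries as fixed, and let $\mathbf y$ be the vector of noisy observations at them. The posterior error has the law of $f-\E[f|\mathbf y]$. Take $P=P_0-\E[P_0|\mathbf y]$ and $U=U_0-\E[U_0|\mathbf y]$. The bound on $U$ follows from Jensen's inequality.

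Write $P(x)=\langle\xi,w(x)\rangle$ with $\xi$ standard normal in $\mathbb R^{\bar d}$. On $A$ we have $|w(x)|=\|P(x)\|_2\le\sigma_{t-1}(x)+Ch^\nu\le C\epsilon$. Hence $\E\sup_A(P+U)\le C\epsilon$. Integrating the Borell--TIS inequality gives \eqref{eq:tail}.
\end{proof}

We can now bound the summands of $R_2$. With $\epsilon_i=\rho^i\delta$, define
\[
S_t=\max\{\delta,(\E_tv_t^p)^{1/p}\},\qquad
W=\sum_{i,n\ge0}\rho^{-\eta i}e^{-n}N\big(\epsilon_i,8(n+1)\epsilon_i\big),\qquad W_t=\E_tW .
\]
The quantity $S_t$ measures how much the next query will explore. By Theorem \ref{thm:cubes},
\begin{equation}\label{eq:W}
\|W_t\|_r\le\|W\|_r\le C .
\end{equation}
Put $q_t=4\E_tY_t$, which is finite. Markov's inequality gives $\Prob_t(f^*>m_t+q_t)\le\frac14$, and symmetry gives $\Prob_t(f(x)\ge\mu_{t-1}(x))\ge\frac12$. Therefore
\begin{equation}\label{eq:quarter}
\Prob_t\big(\Delta(x)\le m_t-\mu_{t-1}(x)+q_t\big)\ge\tfrac14\qquad\text{for each }x\in\X .
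\end{equation}

\begin{theorem}\label{thm:step}
In every round, $q_t\le C\,W_t\,S_t\,(S_t/\delta)^\eta$.
\end{theorem}
\begin{proof}
Condition on $\F_{t-1}$ and drop the time indices. Fix $x\in\X$ and $b>0$. The choice of the query gives $m+\sqrt\beta\,v\ge\mu(x)+\sqrt\beta\,\sigma(x)$. On the event $\beta\ge b^2$, it follows that $v\ge\sigma(x)-(m-\mu(x))/b$. Hence
\begin{equation}\label{eq:env}
b\sigma(x)-(m-\mu(x))\le b\,\Prob(\beta\ge b^2)^{-1/p}S\le C_1Se^{\zeta b^2/2}.
\end{equation}
The last step uses $\zeta>2/(p\theta)$ and the bound $\Prob(\beta\ge z)\ge c_{\theta'}e^{-z/\theta'}$, valid for every $0<\theta'<\theta$.

Let $i_0\ge0$ be the least index with $\epsilon_{i_0}\ge S$, so that $\epsilon_{i_0}\le\rho S$. Divide $\X$ into the layers
\[
\X_{i_0}=\{\sigma\le\epsilon_{i_0}\},\qquad \X_i=\{\epsilon_{i-1}<\sigma\le\epsilon_i\}\quad(i>i_0).
\]
Define $b_i\ge0$ by $e^{\zeta b_i^2/2}=\rho^{i-i_0}$. Then
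\begin{equation}\label{eq:deficit}
m-\mu\ge(b_i/\rho-C_1)\epsilon_i\quad\text{on }\X_i .
\end{equation}
This is trivial for $i=i_0$, and follows from \eqref{eq:env} for $i>i_0$.

Put $G=m-\mu+q/8\ge0$. Cover $\X$ by the pieces
\[
A_{i,n,Q}=\{x\in\X_i\cap Q:\ n\epsilon_i\le G(x)<(n+1)\epsilon_i\},
\]
where $i\ge i_0$, $n\ge0$, and $Q$ has side $h(\epsilon_i)$. We record three properties of a non-empty piece.
\begin{enumerate}
\item[(a)] By \eqref{eq:deficit}, $n+C_1+1\ge b_i/\rho$.
\item[(b)] Its points satisfy $m-\mu+q\le8(n+1)\epsilon_i$. By \eqref{eq:quarter}, $Q$ is $8(n+1)\epsilon_i$-good with posterior probability at least $\frac14$. So for given $i,n$ there are at most $4\E_tN(\epsilon_i,8(n+1)\epsilon_i)$ non-empty pieces.
\item[(c)] On the piece, $f+\sigma-m-q/8\le f-\mu-(n-1)\epsilon_i$.
\end{enumerate}
Sum \eqref{eq:tail} over the pieces, using (b) and (c). This gives
\[
\frac q4=\E_tY\le\frac q8+C\sum_{i,n}\epsilon_i\,e^{-(n-C)_+^2/2}\,\E_tN\big(\epsilon_i,8(n+1)\epsilon_i\big),
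\]
where the sum is over pairs satisfying (a). Since $\rho>1$, for such pairs
\[
\frac{(n-C)_+^2}2\ge n+\frac{(n+C_1+1)^2}{2\rho}-C'\ge n+\frac{b_i^2}{2\rho^3}-C'.
\]
By \eqref{eq:par}, $e^{-b_i^2/(2\rho^3)}\le\rho^{-(1+\eta)(i-i_0)}$. Consequently
\[
\frac q8\le C\epsilon_{i_0}\sum_{i\ge i_0}\sum_{n\ge0}\rho^{-\eta(i-i_0)}e^{-n}\,\E_tN\big(\epsilon_i,8(n+1)\epsilon_i\big)\le C\epsilon_{i_0}\rho^{\eta i_0}W_t .
\]
Finally, $\epsilon_{i_0}\le\rho S$ and $\rho^{i_0}\le\rho S/\delta$.
\end{proof}

It remains to control $S_t$, which also governs $R_1$. The next lemma is deterministic. It combines the determinant identity of \cite{srinivas} with localisation to small cubes, as in \cite{janz,iwazaki}, and with a finite-rank approximation, as in \cite{vakili}.

\begin{lem}\label{lem:count}
There is a constant $c_0\in(0,1]$ with the following property. Let $L\ge\epsilon>0$, let $1\le\tau\le T$, and let $Q$ be a cube of side $h(c_0\epsilon)$. For any sequence of queries, the number $n$ of rounds $t\in[\tau,T]$ with
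\[
x_t\in Q,\qquad\sigma_{t-1}(x_t)>\epsilon/2,\qquad\sigma_{\tau-1}(x_t)\le L
\]
is at most $C\epsilon^{-2}\sqrt{L/\epsilon}$.
\end{lem}
\begin{proof}
Assume $n\ge1$, so that $\epsilon<2$. Let $\mathbf K$ be the posterior covariance matrix, after $\tau-1$ rounds, at these $n$ queries. Then $\log\det(I+\mathbf K/\lambda)=\sum_t\log(1+\tilde\sigma_t^2/\lambda)$, summed over the counted rounds. Here $\tilde\sigma_t^2$ is the variance at $x_t$ given the first $\tau-1$ observations and the earlier counted ones. Since $\tilde\sigma_t\ge\sigma_{t-1}(x_t)$,
\[
\log\det(I+\mathbf K/\lambda)\ge n\log\Big(1+\frac{\epsilon^2}{4\lambda}\Big)\ge\frac{n\epsilon^2}{4(1+\lambda)} .
\]
Evaluating the polynomials of Lemma \ref{lem:local} at the $n$ queries gives a subspace of $\mathbb R^n$ of dimension at most $\bar d$. Extend an orthonormal basis of it to one of $\mathbb R^n$, and write $\mathbf K$ in this basis. Each diagonal entry belonging to the subspace is at most $\operatorname{tr}\mathbf K\le nL^2$. The other diagonal entries involve only $U$, so their sum is at most $Cnc_0^2\epsilon^2$. Hadamard's inequality gives
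\[
\log\det(I+\mathbf K/\lambda)\le\bar d\log(1+nL^2/\lambda)+Cnc_0^2\epsilon^2/\lambda .
\]
For $c_0$ small enough, the two bounds imply $n\epsilon^2\le C\log(1+nL^2/\lambda)\le C(nL^2)^{1/5}$. This rearranges to the claim.
\end{proof}

We apply the lemma separately at each level of $v_t/\delta$. Measuring the levels against $T^{-1/2}$ to avoid a factor $\log T$ is in the spirit of \cite{audibert}.

\begin{theorem}\label{thm:sum}
Algorithm \ref{alg} satisfies $\sum_{t=1}^T\E(S_t/\delta)^p\le CT$.
\end{theorem}
\begin{proof}
By definition, $S_t^p\le\delta^p+2^{-p}S_t^p+\E_t[v_t^p\mathbf 1\{v_t>S_t/2\}]$. For $u\in\{1,2,4,\dots\}$ let
\[
I_u=\{t\le T:\ u\delta/2<v_t\le u\delta,\ S_t\le2u\delta\}.
\]
Every round with $v_t>S_t/2$ belongs to some $I_u$. Hence
\begin{equation}\label{eq:levels}
\sum_{t=1}^T\E(S_t/\delta)^p\le2T+2\sum_uu^p\,\E|I_u| .
\end{equation}

Fix $u$ and put $\epsilon=u\delta$. Call round $t$ \emph{regular} if $S_t\le2\epsilon$ and $W_t\le u^\eta$. This is determined by $\F_{t-1}$. By Theorem \ref{thm:step}, there is a constant $C_2\ge1$ such that every regular round has
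\begin{equation}\label{eq:a}
q_t+u^\eta\epsilon\le a:=C_2u^{2\eta}\epsilon .
\end{equation}
Let $I'$ consist of the regular rounds in $I_u$ with $\sqrt{\beta_t}\le u^\eta$. By \eqref{eq:W} and Markov's inequality,
\[
\E|I_u\setminus I'|\le CTu^{-\eta r}\le CTu^{-2}.
\]

Let $I''=\{t\in I':\Delta(x_t)\le a\}$. For $t\in I'$, \eqref{eq:ucb} and \eqref{eq:a} give $m_t-\mu_{t-1}(x_t)+q_t\le a$. Both $x_t$ and the event $t\in I'$ are determined by $\F_{t-1}$ and $\beta_t$, and conditioning on $\beta_t$ does not change the posterior. So \eqref{eq:quarter} gives $\E|I'|\le4\E|I''|$.

Let $\tau$ be the first regular round, and put
\[
V=\max_\X(f+\sigma_{\tau-1})-f^*\ge0 .
\]
If no round up to $T$ is regular, then $I''$ is empty and we put $V=0$. The event $\tau=t$ belongs to $\F_{t-1}$. On it, $\E_tV\le\E_tY_t\le a$, because $\E_tf^*\ge m_t$. Thus $\E V\le a$.

Every $t\in I''$ satisfies $t\ge\tau$ and $\sigma_{\tau-1}(x_t)\le V+\Delta(x_t)\le V+a$. Its query lies in an $a$-good cube of side $h(c_0\epsilon)$. Applying Lemma \ref{lem:count} to each such cube gives
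\[
|I''|\le C\epsilon^{-2}N(c_0\epsilon,a)\sqrt{(V+a)/\epsilon}.
\]
By Cauchy--Schwarz and Theorem \ref{thm:cubes}, $\E|I''|\le C\epsilon^{-2}(a/\epsilon)^{d_*+1/2}$. Since $\epsilon^{-2}=Tu^{-2}$, we conclude that
\[
\E|I_u|\le CTu^{-2+\eta(1+2d_*)} .
\]
By \eqref{eq:par}, the sum in \eqref{eq:levels} is at most $CT$.
\end{proof}

We can now combine the pieces.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let $k$ be the SE kernel or a Mat\'ern kernel with any $\nu>0$. For every $\kappa>0$ and $\theta>1$ there is a constant $C$, depending only on $d,k,\lambda,\kappa,\theta$, such that Algorithm \ref{alg} satisfies
\[
BR_T\le C\sqrt T\qquad\text{for all }T\ge1 .
\]
\end{theorem}
\begin{proof}
All moments of $\beta_t$ are finite, so H\"older's inequality gives
\[
\E_t[\sqrt{\beta_t}\,v_t]\le CS_t\le C\delta(S_t/\delta)^p .
\]
Theorem \ref{thm:step} and Young's inequality give
\[
\E_tY_t\le C\delta\,W_t(S_t/\delta)^{1+\eta}\le C\delta\big[W_t^{p/(p-1-\eta)}+(S_t/\delta)^p\big].
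\]
By \eqref{eq:W} and Theorem \ref{thm:sum}, $R_1+R_2\le C\delta T=C\sqrt T$. Lemma \ref{lem:dec} completes the proof.
\end{proof}

\section{Results}
We now show that no algorithm improves on the order in Theorem \ref{thm:main}, and then discuss what the theorem says about the choice of $\beta_t$.

\subsection{A Matching Lower Bound}
Consider any algorithm, which may know $T$. Write $\bar\E,\bar\Prob$ for conditioning on $\F_T$. Let $\hat x$ maximise $\mu=\mu_T$ on $\X$, and put $\bar\Delta=\bar\E\Delta=\bar\E f^*-\mu$. Then
\begin{equation}\label{eq:simple}
BR_T=\E\sum_{t=1}^T\bar\Delta(x_t)\ge T\,\E\bar\Delta(\hat x).
\end{equation}
As in \cite{scarlett}, we look for a perturbation that moves the maximiser but is hard to detect with queries of small regret. We do this under the posterior, so the perturbation may depend on the data.

\begin{lem}\label{lem:test}
Let $K\ge1$. Suppose that $\sum_t\bar\Delta(x_t)\le K\sqrt T$, and that some $y\in\X$ and $\psi\in\Hk$ satisfy
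\[
\mu(\hat x)-\mu(y)\le K\delta,\qquad|\psi(y)-\psi(\hat x)|\ge\delta/K,\qquad\|\psi\|_\Hk\le K,\qquad\psi^2\le K\delta(\delta+\bar\Delta)\ \text{ on }\X .
\]
Then $\bar\Delta(\hat x)\ge c_K\delta$, where $c_K>0$ depends only on $K$ and $\lambda$.
\end{lem}
\begin{proof}
The posterior variance of $f(y)-f(\hat x)$ is
\[
s^2=\min_{w\in\mathbb R^T}\Big\{\Big\|k(\cdot,y)-k(\cdot,\hat x)-\sum_tw_tk(\cdot,x_t)\Big\|_\Hk^2+\lambda|w|^2\Big\} .
\]
By the reproducing property and Cauchy--Schwarz,
\[
(\psi(y)-\psi(\hat x))^2\le s^2\Big(\|\psi\|_\Hk^2+\frac1\lambda\sum_t\psi(x_t)^2\Big)\le s^2\Big(K^2+\frac{K(1+K)}\lambda\Big).
\]
So under the posterior, $(f(y)-f(\hat x))/\delta$ is Gaussian, with mean at least $-K$ and variance bounded below in terms of $K$ and $\lambda$. Hence $\bar\Delta(\hat x)\ge\bar\E(f(y)-f(\hat x))_+\ge c_K\delta$.
\end{proof}

For rough kernels we also need to know that $f$ is no rougher at a near-maximiser than at a fixed point. Define
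\[
M_j=\sup_{|x-\hat x|\le2^{-j}}\Big\{|g_j(x)|+4^{-j}\|\nabla^2f_j(x)\|+8^{-j}\|\nabla^3f_j(x)\|\Big\}.
\]

\begin{lem}\label{lem:reg}
For a Mat\'ern kernel and every $j\ge0$, $\E M_j\le\E\Delta(\hat x)+C2^{-j\nu}$.
\end{lem}
\begin{proof}
Put $a=2^{-j\nu}$. For a cube $Q$ of side $2^{-j}$, let $F_Q=\exp(-\min_Q\Delta/a)$. By Theorem \ref{thm:cubes},
\[
\sum_Q\E F_Q\le\sum_{n\ge0}e^{-n}\E N(a,(n+1)a)\le C .
\]
Let $M_Q$ be the supremum of the expression defining $M_j$ over all points within $2^{-j}$ of $Q$.

Let $\xi$ be a finite linear combination of values of $g_j$ and of derivatives of $f_j$. It is independent of $f-g_j$, so $\phi(x)=\E[\xi f(x)]=\E[\xi g_j(x)]$ satisfies $|\phi|\le Ca\|\xi\|_2$. Adding $\phi$ to $f$ therefore multiplies $F_Q$ by at most $e^{C\|\xi\|_2}$. By \eqref{eq:cm},
\[
\E[F_Qe^\xi]\le e^{\|\xi\|_2^2/2+C\|\xi\|_2}\,\E F_Q\le Ce^{\|\xi\|_2^2}\,\E F_Q .
\]
This also holds for all multiples of $\xi$. So under the probability measure with density $F_Q/\E F_Q$, the event $|\xi|>z\|\xi\|_2$ has probability at most $Ce^{-z^2/4}$, where the norm is still taken under the prior. Chaining under this measure, for the first two fields in \eqref{eq:fields}, gives $\E[F_Qe^{M_Q/a}]\le C\E F_Q$. Since $\hat x$ lies in one of the cubes,
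\[
\E\exp\big((M_j-\Delta(\hat x))/a\big)\le\sum_Q\E[F_Qe^{M_Q/a}]\le C .
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
For each kernel in Theorem \ref{thm:main} there is $c>0$, depending only on $d,k,\lambda$, such that every algorithm has $BR_T\ge c\sqrt T$ for all $T\ge1$.
\end{theorem}
\begin{proof}
The first round costs $\E f^*>0$, so we may take $T$ large. We may also assume $BR_T\le\sqrt T$. Then $\E\Delta(\hat x)\le\delta$ by \eqref{eq:simple}. Call the kernel \emph{smooth} if it is SE or has $\nu>2$.

Let $x_0$ be the centre of $\X$. The function $k(\cdot,x_0)\in\Hk$ has its unique maximum at $x_0$, with negative definite Hessian in the smooth case. Let $\mathcal E$ be the event that $f$ lies in a sufficiently small fixed ball around this function, in $C^2(\X)$ in the smooth case and in $C(\X)$ otherwise. Then $\Prob(\mathcal E)=2\pi_0>0$. On $\mathcal E$ we have $\Delta(x)\ge c$ whenever $|x-x_0|\ge\frac14$. In the smooth case we also have $\Delta(x)\ge c|x-x^*|^2$ on $\X$.

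In each case below we define an $\F_T$-measurable $Z\ge0$ with $\E Z\le C$. Let
\[
\Omega=\Big\{\bar\Prob(\mathcal E)\ge\pi_0,\quad\sum_t\bar\Delta(x_t)\le K\sqrt T,\quad Z\le K\Big\}.
\]
The first condition has probability at least $\pi_0$. By Markov's inequality, $\Prob(\Omega)\ge\pi_0/2$ for a large constant $K$. On $\Omega$ we have $\bar\Delta(\hat x)\le K\delta$, while $\bar\Delta(x)\ge c\pi_0$ for $|x-x_0|\ge\frac14$. So for large $T$, the ball of radius $\frac14$ around $\hat x$ lies in $\X$.

By \eqref{eq:simple}, it suffices to verify the hypotheses of Lemma \ref{lem:test} on $\Omega$, with a possibly larger constant in place of $K$.

\emph{Smooth kernels.} Take $Z=\bar\E\|f\|_{C^2(\X)}\ge\|\mu\|_{C^2(\X)}$. On $\mathcal E$ we have $|x-\hat x|^2\le C(\Delta(x)+\Delta(\hat x))$. Taking posterior expectations shows that $|x-\hat x|^2\le C\bar\Delta(x)$ on $\Omega$.

Let $y=\hat x+\sqrt\delta\,e_1$ and $\psi(x)=\sqrt\delta\,\partial_{z_1}k(x,z)|_{z=\hat x}$. Since $\nabla\mu(\hat x)=0$, we have $\mu(\hat x)-\mu(y)\le CK\delta$. Also $\|\psi\|_\Hk\le C$ and $|\psi(x)|\le C\sqrt\delta\,|x-\hat x|$, so $\psi^2\le C\delta\bar\Delta$. Finally, $\psi(\hat x)=0$ and $\psi(y)/\delta\to\operatorname{Var}\partial_1f(0)>0$ as $T\to\infty$. This verifies the hypotheses.

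\emph{Mat\'ern kernels with $\nu\le2$.} Let $h=h(\delta)=2^{-J}$, so that $h^\nu\le\delta\le4h^\nu$. By Lemma \ref{lem:reg}, $\E M_j\le C2^{-j\nu}$ for $j\le J$. Define
\[
A=-\sum_{j<J}\bar\E\nabla^2f_j(\hat x),\qquad Z_1=\frac1\delta\sum_{j\le J}8^{j-J}\,\bar\E M_j,\qquad\Lambda=\max\{1,a_{\min}h^2/\delta\},
\]
where $a_{\min}$ is the least eigenvalue of $A$. Let $J'=1$ if $\nu<2$, and $J'=J$ if $\nu=2$. Then $\E Z_1\le C$ and
\[
\E\Lambda\le1+C\sum_{j<J}2^{(2-\nu)(j-J)}\le CJ' .
\]
We take $Z=Z_1+\Lambda/J'$ and work on $\Omega$.

Suppose that $0\le i\le J$ and that $x\pm z$ lie within $2^{-i}$ of $\hat x$. Expand the second difference $2f(x)-f(x+z)-f(x-z)$ using $f=g_i+\sum_{j<i}f_j$. The term $g_i$ contributes at most $4M_i$ in absolute value. By Taylor's theorem, each $f_j$ with $j<i$ contributes $-z^\top\nabla^2f_j(\hat x)z$, up to an error $8^{j-i}M_j$. For $i\le j<J$ we have $|z^\top\nabla^2f_j(\hat x)z|\le8^{j-i}M_j$. Taking posterior expectations,
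\begin{equation}\label{eq:second}
|2\mu(x)-\mu(x+z)-\mu(x-z)-z^\top Az|\le5\cdot8^{J-i}Z_1\delta .
\end{equation}
For $|z|\le\frac14$, put $G(z)=\mu(\hat x)-\mu(\hat x+z)$. Then $0\le G(z)\le\bar\Delta(\hat x+z)$, and so
\[
G(z)-2G(z/2)\le G(z)\le G(z)+G(-z).
\]
Both outer expressions are second differences of $\mu$. Apply \eqref{eq:second} to them, with the largest $i\le J$ such that $|z|\le2^{-i}$. Writing $w=|z|/h$, we obtain a constant $K_1\ge1$ with
\begin{equation}\label{eq:quad}
\tfrac14z^\top Az-K_1\delta(1+w^3)\le G(z)\le z^\top Az+K_1\delta(1+w^3).
\end{equation}

Let $e$ be a unit eigenvector for $a_{\min}$. Fix a smooth radial $\chi$ with $0\le\chi\le1$, equal to $1$ on the unit ball and vanishing outside the ball of radius $2$. Set
\[
y=\hat x+\frac h{\sqrt\Lambda}\,e,\qquad\psi(\hat x+z)=\delta\sqrt\Lambda\ \frac{e\cdot z}h\ \chi\Big(\frac z{h\sqrt\Lambda}\Big).
\]
Since $\Lambda\le KJ$, the support of $\psi$ has radius at most $2h\sqrt\Lambda\le\frac14$ for large $T$. We have $\psi(y)-\psi(\hat x)=\delta$, and \eqref{eq:quad} gives $\mu(\hat x)-\mu(y)\le(1+2K_1)\delta$. By \eqref{eq:bump} and rotation invariance,
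\[
\|\psi\|_\Hk\le C\delta\Lambda(h\sqrt\Lambda)^{-\nu}\le C\Lambda^{1-\nu/2}\le CK,
\]
because either $\nu=2$ or $\Lambda\le K$.

On the support of $\psi$ we have $w\le2\sqrt\Lambda$ and $\psi^2\le\delta^2\Lambda w^2$. If $\sqrt\Lambda\le16K_1$, this is at most a constant times $\delta^2$. Otherwise $a_{\min}=\Lambda\delta/h^2$ and $K_1w^3\le\Lambda w^2/8$, so \eqref{eq:quad} gives $G(z)\ge\delta\Lambda w^2/8-K_1\delta$. Hence $\psi^2\le8\delta(K_1\delta+\bar\Delta)$. This verifies the last hypothesis.
\end{proof}

\subsection{Selection of the Trade-off Parameter}
The mean of $\beta_t$ is $\kappa\theta$. Since $\kappa$ is free, the mean can be set to any positive value without changing the order of the regret.

The proof of Theorem \ref{thm:main} uses only two properties of the law of $\beta_t\ge0$. All its moments are finite, and $\Prob(\beta_t\ge z)\ge ce^{-z/\theta'}$ for some $\theta'>1$ and all $z\ge0$. The theorem therefore also covers the exponential law of rate $\frac12$ used in \cite{takeno23}, with any fixed non-negative shift. The choice $\kappa=\frac12$, $\theta=2$ is especially simple, since $\sqrt{\beta_t}$ is then the absolute value of a standard normal variable.

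Zheng \cite{zheng} shows that a confidence band valid over all of $\X$ for every design needs $\beta_t$ of order $\log\log t$ for the SE kernel, and of order $\log t$ for Mat\'ern kernels. Theorem \ref{thm:main} shows that optimal regret does not require such a band.

\subsection{Conclusion}
For the SE kernel and all Mat\'ern kernels on $[0,1]^d$, the optimal Bayesian regret is $\Theta(\sqrt T)$, and RGP-UCB attains it with a fixed gamma distribution. The result assumes a correctly specified prior and exact maximisation of the acquisition function. We have not optimised the constants, which may be very large in high dimensions, and we make no claim for $\theta\le1$.

\end{document}
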